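\documentclass[11pt]{article}
\usepackage[hmargin=1.3in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}[rem]{Example}
\newtheorem{nota}[rem]{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rad}{\mathrm{Rad}}

\title{Which Distortion Risk Measures Can Be Learned\\ from Finitely Many Conditional Copies?}
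\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulator can return $k$ conditionally independent copies of a loss in each scenario. We determine what this makes possible, for every $k$ and every distortion risk measure that puts no weight on the essential infimum or supremum. Over laws on $[0,1]$ with densities bounded above and away from zero, such a measure is elicitable from $k$ copies if and only if it is a value-at-risk (VaR) or its distortion is a polynomial of degree at most $k$. No smoothness is required of the score or of the distortion. In every other case, including expected shortfall (ES), even a constant conditional risk has no uniformly consistent estimator when the conditional law may otherwise vary freely with an atomless covariate. Exact a posteriori validation is possible precisely for degrees at most $k/2$ and, if $k\ge2$, for VaR. When auxiliary statistics with a non-degenerate identification function are allowed, finitely many suffice exactly when the distortion has finitely many polynomial pieces of degree at most $k$, and we compute the least number. Beyond distortions, no weakly continuous, law-invariant, coherent tail risk measure is elicitable over finitely supported laws from any fixed number of copies. Finally, for bounded losses and a well-specified ES learned without a VaR model, the worst-case error that survives infinitely many scenarios is of order $k^{-2}$.
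\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Banks compute conditional risk measures, such as future initial margin or economic capital, by regression on simulated data. A regression needs a loss function whose expectation is minimized at the quantity of interest. That quantity is then called elicitable. Value-at-risk (VaR) is elicitable, but expected shortfall (ES) is not \citep{W06,G11}. Accordingly, \citet{BCGNS} learn the conditional ES in two steps, the first of which learns the conditional VaR.

The impossibility theorems behind this choice assume one response per scenario, and a simulator is not so restricted. \citet[Section 3.5]{BCGNS} exploit this with a twin Monte Carlo procedure. From two conditionally independent responses, they obtain an unbiased estimate of the mean squared conditional coverage error of any VaR predictor. For ES they obtain only an upper bound, which involves a VaR predictor and a lower bound on the density, and they point out that it cannot rank two ES predictors.

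Would three copies do, or a hundred? Could ES then be learned by a single regression, with no model for VaR? More generally, given a risk measure, how many copies must be simulated, and how many functions must be learned?

\paragraph{Our contributions in relation to the literature.}
We answer these questions for all weighted averages of quantiles $\rho(F)=\int_{(0,1)}F^{-1}\,dG$, where the distortion $G$ is the cdf of an arbitrary probability measure on $(0,1)$. We work over laws on $[0,1]$ with densities bounded above and away from zero. In short, the degree of $G$ counts the copies, and the breakpoints of $G$ count the VaRs that must be learned along the way.

With one observation, \citet{Z16} showed that the mean is the only elicitable spectral risk measure. \citet{KP16} and \citet{WZ15} showed that the mean and VaR are the only elicitable distortion risk measures. Theorem \ref{t:learn} gives the list for every $k$: it consists of VaR and the polynomial distortions of degree at most $k$. The same list results if we only ask that some procedure estimate a constant conditional risk, uniformly over conditional laws that otherwise vary freely with an atomless covariate. Theorem \ref{t:valid} gives the corresponding list for a posteriori validation. The sufficiency parts rest on the familiar representation of polynomial distortions by expected maxima \citep[see e.g.][]{CM09}. The necessity parts are the contribution.

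Elicitation from several observations was introduced by \citet{CFMW17}, who studied the trade-off between the number of observations and the dimension of the report for properties such as norms and central moments. Regression was considered by \citet{FMMW19}. We use the obstruction of \citet{CFMW17}, namely two mixtures, carried by different level sets, under which $k$ observations have the same law. The difficulty is to construct such mixtures for an arbitrary distortion, which is done through Proposition \ref{p:interp}.

\citet{FZ16} proved that finite mixtures of ES are elicitable jointly with the corresponding VaRs, and \citet{FK21} proved matching lower bounds on the dimension among identifiable statistics. Both results concern $k=1$. Theorem \ref{t:front} computes the least dimension for every $G$ and every $k$, among statistics with a non-degenerate identification function. Copies and auxiliary statistics turn out not to be substitutes. Too few copies cannot be offset by any finite number of statistics, and once the number of statistics is finite, further copies do not reduce it.

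Theorem \ref{t:tail} leaves the class of distortions. Under weak continuity, it shows that no law-invariant coherent risk measure that depends only on the tail is elicitable over finitely supported laws, for any $k$. For $k=1$, see \citet{LW21}.

Theorem \ref{t:es} measures the obstruction for ES with bounded losses. For a well-specified ES and no VaR model, the worst-case error that remains as the number of scenarios grows is of order $k^{-2}$. The upper bound needs no density assumption, whereas any least-squares response built from $k$ copies then has worst-case bias of order at least $k^{-1}$. The constant in our statistical error term is exponential in $k$, so this result concerns a fixed number of copies and not the best use of a simulation budget.

\paragraph{Outline of the paper.}
Section \ref{s:setup} sets up the problem. Section \ref{s:class} classifies distortion risk measures. Section \ref{s:tail} treats coherent tail risk measures, and Section \ref{s:es} gives the error bounds for ES. Section \ref{s:tools} collects the classical results that we use. The proofs are in Section \ref{s:proofs}.

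\section{Learning With Conditional Copies}\label{s:setup}

We identify a law on $[0,1]$ with its cdf $F$ and write $F^{-1}$ for its left quantile function. For $c\in(0,1)$, let $\cP_c$ be the set of laws whose density on $[0,1]$ takes values in $[c,1/c]$, and let $\cP=\bigcup_c\cP_c$. An impossibility result on this small class holds on every larger one.

Throughout, $\PP_X$ is a fixed atomless law on a Polish space $\cX$, and $k\ge1$ is an integer. For a class $\cQ$ of laws, a \emph{$\cQ$-model} is a probability kernel $x\mapsto F_x\in\cQ$. The data are $n$ independent copies of
\[
(X,\mathbf Y)=(X,Y^{(1)},\dots,Y^{(k)}),\qquad X\sim\PP_X,\qquad \mathbf Y\,|\,X\sim F_X^{\otimes k}.
\]
Twin simulation is the case $k=2$. No smoothness of $F_x$ in $x$ is assumed.

\subsection{Distortion Risk Measures}

\begin{defi}
Let $\nu$ be a Borel probability measure on $(0,1)$ and let $G(u)=\nu((0,u])$. The associated distortion risk measure is
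\begin{equation}\label{e:rho}
\rho(F)=\int_{(0,1)}F^{-1}(u)\,\nu(du)=1-\int_0^1G(F(y))\,dy .
\end{equation}
\end{defi}

The second equality follows from Fubini's theorem. VaR at level $\alpha\in(0,1)$ corresponds to $\nu=\delta_\alpha$, and ES to $G(u)=(u-\alpha)^+/(1-\alpha)$. We exclude only weights on the essential infimum and supremum.

\begin{nota}
For $j\ge0$, let $\Sigma_j$ be the set of $u\in(0,1)$ having no neighborhood on which $G$ is a polynomial of degree at most $j$. Equivalently, $\Sigma_j$ is the support in $(0,1)$ of the distributional derivative $G^{(j+1)}$. When $\Sigma_j$ is finite, we call its points \emph{knots}. Jumps at knots are allowed. The set $\Sigma_j$ is empty exactly when $G$ is a polynomial of degree at most $j$ on $[0,1]$.
\end{nota}

\subsection{Scores, Validation Kernels and Mixtures}

For a function $S(t,\mathbf y)$ such that $S(t,\cdot)$ is $F^{\otimes k}$ integrable, we write $\bar S(t,F)=\int S(t,\cdot)\,dF^{\otimes k}$. This integrability is all that we ask of the functions in the next definition.

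\begin{defi}
A statistic $T:\cQ\to[0,1]^m$ is \emph{$k$-elicitable} on $\cQ$ if there is a score $S$ such that, for every $F\in\cQ$, the value $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ on $[0,1]^m$. A \emph{$k$-validation kernel} for $T$ on $\cQ$ is a function $\Gamma$ such that $\bar\Gamma(t,F)\ge0$ for all $t\in[0,1]^m$ and $F\in\cQ$, with equality if and only if $t=T(F)$.
\end{defi}

Given a validation kernel and a predictor $h$, the number $\E[\Gamma(h(X),\mathbf Y)]$ can be estimated by plain Monte Carlo, and it vanishes only when $h$ is correct almost everywhere. The next two notions do not prescribe the form of the procedure.

\begin{defi}
For a real functional $\rho$, let
\[
R_{n,k}(\rho,\cQ)=\inf_{\hat t}\ \sup\ \E|\hat t-t|,
\]
where the infimum is over all estimators and the supremum is over all $t$ and all $\cQ$-models with $\rho(F_x)=t$ for every $x$. We call $\rho$ \emph{$k$-learnable} if $R_{n,k}(\rho,\cP_c)\to0$ as $n\to\infty$, for every $c$.

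We call $\rho$ \emph{$k$-testable} if, for every $c$, every $\eta>0$ and every measurable $h:\cX\to[0,1]$, there are tests of
\[
\rho(F_X)=h(X)\ \text{a.s.}\qquad\text{against}\qquad \E\big[(\rho(F_X)-h(X))^2\big]\ge\eta^2
\]
whose two error probabilities tend to zero uniformly over $\cP_c$-models.
\end{defi}

Learnability in this sense is a weak demand, since the hypothesis space consists of the constants and contains the target.

Two finitely supported probability measures $\pi,\pi'$ on $\cQ$ are called \emph{$k$-equivalent} if
\[
\int F^{\otimes k}\,\pi(dF)=\int F^{\otimes k}\,\pi'(dF).
\]

\begin{lem}\label{l:mix}
Let $\pi,\pi'$ be $k$-equivalent measures on $\cQ$, and let $\rho:\cQ\to[0,1]$ equal $t$ on the support of $\pi$.

\noindent{\rm\textbf{(i)}} If $\rho=t'\ne t$ on the support of $\pi'$, then $\rho$ is not $k$-elicitable on $\cQ$, and $R_{n,k}(\rho,\cQ)\ge|t-t'|/2$ for every $n$.

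\noindent{\rm\textbf{(ii)}} If $\eta^2:=\int(\rho-t)^2\,d\pi'>0$, then $\rho$ has no $k$-validation kernel on $\cQ$. Moreover, for $h\equiv t$ and this $\eta$, the two worst-case error probabilities of any test over $\cQ$-models sum to at least one, for every $n$.
\end{lem}
\begin{proof} See Section \ref{ss:mix}.\end{proof}

\section{Classification of Distortion Risk Measures}\label{s:class}

In this section $\rho$ is given by \eqref{e:rho}.

\subsection{Learning by a Single Regression}

\begin{theorem}\label{t:learn}
For every $k\ge1$, the following are equivalent.

\noindent{\rm\textbf{(i)}} $\rho$ is $k$-elicitable on $\cP$.

\noindent{\rm\textbf{(ii)}} $\rho$ is $k$-learnable.

\noindent{\rm\textbf{(iii)}} $\rho$ is a VaR, or $G$ is a polynomial of degree at most $k$.

\noindent If they fail, then $\inf_nR_{n,k}(\rho,\cP_c)>0$ for some $c$.
\end{theorem}
\begin{proof} See Section \ref{ss:learn}.\end{proof}

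In particular, no fixed number of copies makes ES elicitable. The key to the proof is that, outside the cases in (iii), $\rho$ can be made to oscillate along a polynomial curve of laws more often than any expectation of $k$ copies can.

\begin{pro}\label{p:interp}
Let $D>K\ge1$ be integers and let $N=K(D-1)$. Assume that $\rho$ is not a VaR and that $G$ is not a polynomial of degree less than $K$. Then, for every $v\in\R^N$, there are $h,\mu>0$ and laws $F_\theta\in\cP$, defined for $\theta$ in an open interval containing $[0,Nh]$, such that the density of $F_\theta$ is a polynomial in $\theta$ of degree at most $D$ and
\[
\rho(F_{ih})-\rho(F_0)=\mu v_i,\qquad i=1,\dots,N .
\]
These laws have $C^\infty$ densities on $[0,1]$.
\end{pro}
\begin{proof} See Section \ref{ss:interp}.\end{proof}

\begin{rem}
If $G(u)=\sum_{j=1}^ka_ju^j$, then $\sum_ja_j=1$, and \eqref{e:rho} shows that $\rho(F)$ is the expectation of
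\begin{equation}\label{e:Z}
Z=\sum_{j=1}^ka_j\max\big(Y^{(1)},\dots,Y^{(j)}\big).
\end{equation}
The conditional risk is then learned by least-squares regression of $Z$ on $X$. This representation holds for all integrable laws on $\R$, so the score $t^2-2tZ$ also accommodates heavy tails.
\end{rem}

\subsection{A Posteriori Validation}

\begin{theorem}\label{t:valid}
For every $k\ge1$, the following are equivalent.

\noindent{\rm\textbf{(i)}} $\rho$ has a $k$-validation kernel on $\cP$.

\noindent{\rm\textbf{(ii)}} $\rho$ is $k$-testable.

\noindent{\rm\textbf{(iii)}} $\rho$ is a VaR and $k\ge2$, or $G$ is a polynomial of degree at most $k/2$.
\end{theorem}
\begin{proof} See Section \ref{ss:valid}.\end{proof}

Thus the mean and VaR are the only distortion risk measures that twin simulation can validate on their own. The absence of an exact formula for the ES error in \citet[Section 3.5]{BCGNS} cannot be remedied by more copies.

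\subsection{Learning With Auxiliary Statistics}

We now allow $\rho$ to be computed from a vector $T$ of statistics. Some regularity is needed, because a single real number can encode an entire law. As in \citet{FK21}, we require an identification function. Let $\cB$ be the space of $C^\infty$ functions on $[0,1]$ that vanish at $0$ and $1$. For a functional $V$, a law $F\in\cP$ and $b\in\cB$, write $V'(F)b=\frac{d}{dz}V(F+zb)|_{z=0}$.

\begin{defi}\label{d:ident}
A statistic $T:\cP\to\R^m$ is \emph{$k$-identifiable} if, for each $t\in T(\cP)$, there is a bounded Borel function $v_t:[0,1]^k\to\R^m$ such that $V_t(F)=\int v_t\,dF^{\otimes k}$ has the following properties:

\noindent\textbf{(i)} $V_t(F)=0$ if and only if $T(F)=t$;

\noindent\textbf{(ii)} (non-degeneracy) at each such $F$, the map $V_t'(F):\cB\to\R^m$ is onto.

\noindent We denote by $m_k(\rho)$ the least $m$ such that $\rho$ is a function of a $k$-identifiable statistic with values in $\R^m$, with $m_k(\rho)=\infty$ if there is none.
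\end{defi}

\begin{theorem}\label{t:front}
For every $k\ge1$,
\[
m_k(\rho)=\begin{cases}\#\Sigma_k&\text{if $\nu$ is finitely supported},\\ \#\Sigma_k+1&\text{otherwise}.\end{cases}
\]
In particular, $m_k(\rho)$ is finite if and only if $G$ consists of finitely many polynomial pieces of degree at most $k$. In that case the minimum is attained by a statistic that is also $k$-elicitable and whose coordinates include the VaRs at the knots.
\end{theorem}
\begin{proof} See Section \ref{ss:front}.\end{proof}

\begin{ex}
The theorem gives the following values, where $0<\alpha<\beta<1$, $0<\gamma<1$ and $j\ge1$ is an integer.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Risk measure & Distortion $G$ & $m_k(\rho)$\\
\midrule
VaR & $\ind_{u\ge\alpha}$ & $1$ for all $k$\\
ES & $(u-\alpha)^+/(1-\alpha)$ & $2$ for all $k$\\
Range VaR & $(u\wedge\beta-\alpha)^+/(\beta-\alpha)$ & $3$ for all $k$\\
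Expected maximum of $j$ draws & $u^j$ & $\infty$ if $k<j$, else $1$\\
Gini shortfall & zero below $\alpha$, quadratic above & $\infty$ if $k=1$, else $2$\\
Proportional hazard & $1-(1-u)^\gamma$ & $\infty$ for all $k$\\
\bottomrule
\end{tabular}
\end{center}
For ES, the two functions learned by \citet{BCGNS} are the minimum, whatever $k$. For the Gini shortfall of \citet{FWZ17} with a positive loading, a twin lowers the number of functions from infinity to two.
\end{ex}

\begin{rem}
Unlike Theorems \ref{t:learn} and \ref{t:valid}, the lower bound in Theorem \ref{t:front} relies on a regularity condition, namely Definition \ref{d:ident}. We do not know whether it holds for all continuous $k$-elicitable vector statistics.
\end{rem}

\section{Coherent Tail Risk Measures}\label{s:tail}

One might hope to replace ES by a coherent risk measure that is not a distortion and still looks only at the tail. In this section $\rho$ is defined on the bounded random variables of an atomless probability space. It is law-invariant and coherent, that is, monotone, cash-additive, positively homogeneous and subadditive.

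\begin{theorem}\label{t:tail}
Assume that

\noindent{\rm\textbf{(i)}} for some $\alpha\in(0,1)$, $\rho(Y)$ depends only on the quantiles of $Y$ at levels above $\alpha$;

\noindent{\rm\textbf{(ii)}} $\rho$ is continuous under weak convergence of laws supported in a common bounded interval.

\noindent Let $\cQ$ be the class of finitely supported laws on $[0,1]$. Then, for every $k\ge1$, $\rho$ is not $k$-elicitable on $\cQ$, and $\inf_nR_{n,k}(\rho,\cQ)>0$.
\end{theorem}
\begin{proof} See Section \ref{ss:tail}.\end{proof}

By the Skorokhod representation, (ii) holds whenever $\rho$ is continuous in some $L^p$ norm with $p<\infty$.

\section{A Priori Error Bounds for ES Without a VaR Model}\label{s:es}

Fix $\alpha\in(0,1)$. Let $\cG$ be a class of measurable functions $\cX\to[0,1]$. To avoid measurability questions, we take it separable in the supremum norm. Its Rademacher complexity is
\[
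\Rad_n(\cG)=\E\Big[\sup_{g\in\cG}\frac1n\sum_{i=1}^n\epsilon_ig(X_i)\Big],
\]
where the $\epsilon_i$ are independent uniform signs, independent of the data.

\begin{theorem}\label{t:es}
{\rm\textbf{(i)}} There is $c_\alpha>0$ such that $R_{n,k}(\ES,\cP_{1/3})\ge c_\alpha k^{-2}$ for all $n,k\ge1$.

\noindent{\rm\textbf{(ii)}} Let the $F_x$ be arbitrary laws on $[0,1]$, and assume that $s:x\mapsto\ES(F_x)$ belongs to $\cG$. For every $\delta\in(0,1)$, the estimator $\hat s$ defined by \eqref{e:est} satisfies
\begin{equation}\label{e:esbound}
\|\hat s-s\|_{L^2(\PP_X)}\le\frac{90}{(1-\alpha)k^2}+C_k\Big(\Rad_n(\cG)+\sqrt{\frac{\log(2/\delta)}{n}}\Big)^{1/2}
\end{equation}
with probability at least $1-\delta$, where $C_k$ depends only on $k$.
\end{theorem}
\begin{proof} See Section \ref{ss:es}.\end{proof}

Taking for $\cG$ the constants shows that $\lim_nR_{n,k}(\ES,\cQ)$ is of exact order $k^{-2}$, for every class $\cQ$ between $\cP_{1/3}$ and the set of all laws on $[0,1]$. When $\Rad_n(\cG)=O(n^{-1/2})$, the last term of \eqref{e:esbound} is of order $n^{-1/4}$, as in \citet{BCGNS}. The first term takes the place of their VaR error.

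\begin{rem}
Least squares cannot achieve \eqref{e:esbound}. For a Bernoulli loss with parameter $x$, the ES is $\min(1,x/(1-\alpha))$, while the expectation of any function of $k$ copies is a polynomial in $x$ of degree at most $k$. By the theorem of \citet{B14}, the best uniform approximation of $|x|$ on $[-1,1]$ by such polynomials has error of order $1/k$. Hence every response has worst-case bias at least of that order.
\end{rem}

\section*{Conclusion}

Three messages emerge for simulation with a fixed number of copies per scenario. \textbf{(i)} Extra copies do not remove the VaR step from the exact learning or validation of ES, unless one makes assumptions on how the conditional law varies with the scenario. \textbf{(ii)} They do give access to new risk measures. Among distortions, and with non-degenerate auxiliary statistics, these are exactly the piecewise polynomial ones, at the cost of one copy per degree and one VaR per knot. \textbf{(iii)} For bounded losses and a well-specified ES, dispensing with the VaR model leaves a worst-case error of order $k^{-2}$. Schemes that use an unbounded random number of copies lie outside these results.

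\appendix
\section{Classical Results}\label{s:tools}

\begin{lem}\label{l:tools}
{\rm\textbf{(i)}} \citep{B82}. If $a\in\R^N$ lies in the convex cone generated by each of the nonempty sets $B_1,\dots,B_N\subset\R^N$, then $a$ is a nonnegative combination of some $b_1\in B_1,\dots,b_N\in B_N$.

\noindent{\rm\textbf{(ii)}} (Hadamard's lemma). Let $V=(V_1,\dots,V_m)$ be a smooth submersion near $0\in\R^M$ with $V(0)=0$. A smooth function that vanishes on $\{V=0\}$ has the form $\sum_iA_iV_i$ near $0$, with smooth $A_i$.

\noindent{\rm\textbf{(iii)}} \citep[Theorem I.7.2]{H77}. Fewer than $M$ homogeneous polynomials of positive degree in $M$ variables have a common zero in $\mathbb C^M\setminus\{0\}$.

\noindent{\rm\textbf{(iv)}} \citep{RU02}. If $Y$ has any law $F$ on $[0,1]$, then $\ES(F)=\min_{u\in[0,1]}\{u+(1-\alpha)^{-1}\E[(Y-u)^+]\}$.

\noindent{\rm\textbf{(v)}} \citep[Theorem 3.3 and Lemma 5.7]{MRT18}. Let $\psi(a,x,\mathbf y)$ be measurable, bounded by $B$ and $B$-Lipschitz in $a\in[0,1]$. With probability at least $1-\delta$, for all $g\in\cG$,
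\[
\E[\psi(g(X),X,\mathbf Y)]-\frac1n\sum_{i=1}^n\psi(g(X_i),X_i,\mathbf Y_i)\le2B\,\Rad_n(\cG)+B\sqrt{\frac{2\log(1/\delta)}n}.
\]
\end{lem}

We also use two elementary facts. First, a convex cone in $\R^N$ that lies in no half-space $\{z:\lambda\cdot z\ge0\}$, $\lambda\neq0$, is all of $\R^N$. Second, if the density of $F_\theta$ is a polynomial in $\theta$ of degree at most $D$, and $N>kD$, then the $N$th finite difference of $\theta\mapsto F_\theta^{\otimes k}$ vanishes. Therefore
\begin{equation}\label{e:binom}
\pi=2^{1-N}\sum_{i\text{ even}}\binom Ni\delta_{F_{ih}}\quad\text{and}\quad\pi'=2^{1-N}\sum_{i\text{ odd}}\binom Ni\delta_{F_{ih}}
\end{equation}
are $k$-equivalent. Related constructions along a line of laws appear in the study of mixtures with grouped observations \citep{VS19}.

\section{Proofs of Main Results}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:mix}}\label{ss:mix}

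If $S$ elicits $\rho$, then in case (i) the integral of $\bar S(t,\cdot)-\bar S(t',\cdot)$ is negative under $\pi$ and positive under $\pi'$. If $\Gamma$ is a validation kernel, then in case (ii) the integral of $\bar\Gamma(t,\cdot)$ is zero under $\pi$ and positive under $\pi'$. Both conclusions contradict $k$-equivalence.

For the statistical claims, choose a measurable $\xi:\cX\to[0,1)$ such that $\xi(X)$ is uniform. This is possible because $\PP_X$ is atomless. Choose also a step function $\phi:[0,1)\to\cQ$ that maps the uniform law to $\pi$. For an integer $L$ and independent uniform variables $U_0,\dots,U_{L-1}$, consider the random model
\[
F_x=\phi\big(L\xi(x)+U_{\lfloor L\xi(x)\rfloor}\bmod1\big).
\]
For every value of the $U_j$, the law of $F_X$ is $\pi$.

The integers $\lfloor L\xi(X_i)\rfloor$, $i\le n$, are distinct except with probability at most $n^2/(2L)$. Given covariates for which they are distinct, and averaging over the $U_j$, the laws $F_{X_1},\dots,F_{X_n}$ are independent with law $\pi$. The averaged law of the data is thus within $n^2/(2L)$, in total variation, of $(\PP_X\otimes\int F^{\otimes k}d\pi)^{\otimes n}$. The same holds for $\pi'$, with the same product law.

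The two averaged laws are therefore within $n^2/L$ of each other. The two averaged errors of a test sum to at least $1-n^2/L$, and in case (i) the two averaged risks of an estimator sum to at least $|t-t'|(1-n^2/L)$. Let $L\to\infty$. \qed

\subsection{Proof of Proposition \ref{p:interp}}\label{ss:interp}

\paragraph{A family on which $\rho$ is affine.}
Let $\Phi_\theta$ be an increasing diffeomorphism of $[0,1]$. Let $w$ be a probability density on $[0,1]$, bounded above and away from zero, with cdf $W$. Put $F_\theta=\Phi_\theta\circ W^{-1}$. Its density is $(\Phi_\theta'/w)\circ W^{-1}$, and the substitution $y=W(u)$ in \eqref{e:rho} gives
\begin{equation}\label{e:linear}
\rho(F_\theta)=1-A_w(\theta),\qquad A_w(\theta):=\int_0^1G(\Phi_\theta(u))\,w(u)\,du .
\end{equation}
We use the notation $A_w$ for unnormalized $w$ as well. It is linear in $w$.

We shall choose finitely many open intervals $I_j$ with disjoint closures in $(0,1)$, and polynomials $\gamma_j$ of degree at most $D$ with $\gamma_j(0)=0$. Set
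\[
\Phi_\theta(u)=u+\sum_j\chi_j(u)\gamma_j(\theta),
\]
where the $\chi_j\in C_c^\infty(0,1)$ have disjoint supports and $\chi_j=1$ on $I_j$. This is an increasing diffeomorphism for small $|\theta|$.

Let $\cW$ be the cone of nonnegative functions in $C_c^\infty(\bigcup_jI_j)$. If $w\in\cW$ is supported in $I_j$, then $A_w=H_w\circ\gamma_j$, where
\[
H_w(x)=\int G(u+x)\,w(u)\,du,\qquad H_w^{(i)}(0)=\langle G^{(i)},w\rangle .
\]
Hence $A_w$ is smooth near $0$ for all $w\in\cW$. Let $\cJ(w)\in\R^N$ be the vector of its Taylor coefficients of orders $1,\dots,N$. We claim that the $I_j$ and $\gamma_j$ can be chosen so that
\begin{equation}\label{e:jets}
\cJ(\cW)=\R^N .
\end{equation}
By assumption $\Sigma_{K-1}$ is nonempty. We distinguish two cases.

\paragraph{Case 1: $\Sigma_{K-1}$ is infinite.}
Choose $2N^2$ intervals $I_j$, each meeting $\Sigma_{K-1}$. On $I_j$, none of the distributions $G^{(1)},\dots,G^{(K)}$ is zero. Every test function is a difference of two nonnegative ones, so each of these distributions is nonzero on some nonnegative test function. A generic positive combination $w_j\in C_c^\infty(I_j)$ of those functions satisfies
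\[
H_{w_j}^{(i)}(0)\ne0,\qquad i=1,\dots,K .
\]
Fix $j$ and write $H=H_{w_j}$. Let $B_j\subset\R^N$ be the set of Taylor vectors of $H\circ\gamma$, as $\gamma$ ranges over the polynomials of degree at most $D$ with $\gamma(0)=0$. We show that $B_j$ generates $\R^N$ as a convex cone.

Let $\lambda\ne0$, and let $l$ be the largest index with $\lambda_l\ne0$. Since $l\le N<D(D-1)$, some $e\in\{D-1,D\}$ does not divide $l$. Write $l=ae+r$ with $0<r<e$. Then $ae<l\le Ke$, so $a+1\le K$. The coefficient of $\theta^l$ in $H(\theta^e+c\theta^r)$ is a polynomial in $c$. Its constant term is zero because $e$ does not divide $l$. Its linear coefficient is $H^{(a+1)}(0)/a!\ne0$. We may therefore choose $c$ so that this coefficient of $\theta^l$ has the sign opposite to $\lambda_l$.

Replacing $\theta$ by $\sigma\theta$ multiplies the $i$th Taylor coefficient by $\sigma^i$. For large $\sigma$ we obtain $z\in B_j$ with $\lambda\cdot z<0$. Thus $B_j$ lies in no half-space, and it generates $\R^N$.

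Now split the intervals into $2N$ groups of $N$, one group for each signed coordinate vector of $\R^N$. Lemma \ref{l:tools}(i) provides one polynomial $\gamma_j$ per interval such that each signed coordinate vector is a nonnegative combination of the $\cJ(w_j)$ in its group. This proves \eqref{e:jets}.

\paragraph{Case 2: $\Sigma_{K-1}$ is finite.}
Let $u_0$ be a knot, with polynomial pieces $G_-$ on its left and $G_+$ on its right. Let $r\le K-1$ be the order of vanishing at $u_0$ of the nonzero polynomial $G_+-G_-$. Take a small interval $I_0\ni u_0$ containing no other knot, and put $\gamma_0(\theta)=\theta$.

We arrange that each polynomial $\pm\theta^l$, $1\le l\le r+1$, is attached to an interval of positive $\nu$ measure. If $r\ge1$, one of $G_\pm$ is nonconstant, so there are as many such intervals as we need. If $r=0$, then $I_0$ serves for $+\theta$. Since $\nu\ne\delta_{u_0}$, another interval is available for $-\theta$.

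Suppose that $\lambda\ne0$ and $\lambda\cdot\cJ(w)\ge0$ for all $w\in\cW$. Let $l$ be the largest index with $\lambda_l\neq0$. Then $\sum_{i\le l}\lambda_iG^{(i)}/i!$ is a nonnegative distribution on $I_0$, hence a measure. On $I_0$, the derivative $G^{(i)}$ is a bounded function when $i\le r$. When $i>r$, it is a bounded function plus a combination of $\delta_{u_0},\dots,\delta_{u_0}^{(i-r-1)}$ whose last coefficient is nonzero. If $l\ge r+2$, the sum contains a derivative of $\delta_{u_0}$ of positive order and is not a measure. So $l\le r+1$.

Take $w\in\cW$ supported in the interval attached to $\pm\theta^l$, with $\int w\,d\nu>0$. Then $A_w(\theta)=H_w(\pm\theta^l)$, so $\lambda\cdot\cJ(w)=\pm\lambda_l\int w\,d\nu$. One of the two signs gives a negative number. This contradiction proves \eqref{e:jets}.

\paragraph{From Taylor coefficients to values.}
Let $\Delta_h$ denote the forward difference with step $h$, and put
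\[
\cJ_h(w)=\big(\Delta_h^lA_w(0)/(l!\,h^l)\big)_{l=1}^N .
\]
For each $w\in\cW$, $\cJ_h(w)\to\cJ(w)$ as $h\to0$. Apply this to $2N$ functions that $\cJ$ maps to the signed coordinate vectors. For small $h$ their images under $\cJ_h$ lie in no common half-space, so $\cJ_h(\cW)=\R^N$. Fix such an $h$, small enough that $\Phi_\theta$ is a diffeomorphism on a neighborhood of $[0,Nh]$.

The vector $\cJ_h(w)$ is an invertible linear function of the increments $(A_w(ih)-A_w(0))_{i=1}^N$. These increments therefore take every value in $\R^N$ as $w$ ranges over $\cW$. Choose $\tilde w\in\cW$ such that the increments of $A_{1+\tilde w}=A_1+A_{\tilde w}$ equal $-v$. Set $\mu=1/\int_0^1(1+\tilde w)$ and $w=\mu(1+\tilde w)$. By \eqref{e:linear}, the laws $F_\theta$ have all the required properties. \qed

\subsection{Proof of Theorem \ref{t:learn}}\label{ss:learn}

Assume (iii). In the polynomial case, $(t-Z)^2$ is a score, with $Z$ as in \eqref{e:Z}. The sample mean of the bounded variable $Z$ estimates a constant risk uniformly at rate $n^{-1/2}$. For VaR, the pinball score $(t-Y^{(1)})^+-\alpha t$ has expectation $\int_0^t(F(y)-\alpha)\,dy$, which is uniquely minimized at $F^{-1}(\alpha)$. If all $F_x\in\cP_c$ have $\alpha$-quantile $t$, then the marginal law of $Y^{(1)}$ lies in $\cP_c$ and has $\alpha$-quantile $t$. Its empirical quantile is uniformly consistent. So (i) and (ii) hold.

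Assume that (iii) fails. Apply Proposition \ref{p:interp} with $K=k+1$ and $D=k+2$, so that $N=(k+1)^2=kD+1$. Take $v_i=1$ for odd $i$ and $v_i=0$ for even $i$. The measures \eqref{e:binom} are $k$-equivalent and are carried by two different level sets of $\rho$. Their supports are finite, hence contained in some $\cP_c$. By Lemma \ref{l:mix}(i), both (i) and (ii) fail, and $\inf_nR_{n,k}(\rho,\cP_c)\ge\mu/2$. \qed

\subsection{Proof of Theorem \ref{t:valid}}\label{ss:valid}

Assume (iii). In the polynomial case, form two versions $Z,Z'$ of \eqref{e:Z} from disjoint sets of copies. Then $\Gamma=(t-Z)(t-Z')$ has expectation $(t-\rho(F))^2$. For VaR, use the twin kernel of \citet{BCGNS},
\[
\Gamma=(\ind_{Y^{(1)}\le t}-\alpha)(\ind_{Y^{(2)}\le t}-\alpha).
\]
Its expectation is $(F(t)-\alpha)^2$, which is at least $c^2(t-\rho(F))^2$ on $\cP_c$. This proves (i). In both cases $\Gamma$ is bounded. Rejecting when the sample mean of $\Gamma(h(X),\mathbf Y)$ exceeds $c^2\eta^2/2$ proves (ii), by Chebyshev's inequality.

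Assume that (iii) fails. It suffices to find $\pi,\pi'$ on $\cP$ as in Lemma \ref{l:mix}(ii). If $\rho$ is a VaR, then $k=1$. Let $U$ be the uniform law and take a small $b\in\cB$ with $b(\alpha)\ne0$. Then $\pi=\delta_U$ and $\pi'=(\delta_{U+b}+\delta_{U-b})/2$ will do.

Otherwise apply Proposition \ref{p:interp} with $K=\lfloor k/2\rfloor+1$, $D=2K+1$ and $v=(1,\dots,1)$. Then
\[
2N=4K^2>(2K-1)(2K+1)\ge kD .
\]
Let $I$ be a compact parameter interval whose interior contains $[0,Nh]$. Let $C$ be the convex hull of $\{(\theta,\theta^2,\dots,\theta^{kD}):\theta\in I\}$, and let $z\in C$ be the moment vector of the uniform law on $\{h,2h,\dots,Nh\}$.

The point $z$ is interior to $C$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $kD$ that is nonnegative on $I$ and vanishes at $N$ interior points. These zeros would be at least double, contradicting $2N>kD$.

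Consequently $z$ is also the moment vector of a finitely supported law on $I$ that charges $\theta=0$. Let $\pi$ and $\pi'$ be the images of these two laws under $\theta\mapsto F_\theta$. They are $k$-equivalent, because $F_\theta^{\otimes k}$ has degree at most $kD$ in $\theta$. The functional $\rho$ equals $\rho(F_0)+\mu$ on the support of $\pi$, whereas $\pi'$ charges $F_0$. \qed

\subsection{Proof of Theorem \ref{t:front}}\label{ss:front}

\paragraph{Upper bound.}
Let $\Sigma_k=\{u_1,\dots,u_J\}$ and $q_j=F^{-1}(u_j)$. If $\nu$ is finitely supported, take $T=(q_1,\dots,q_J)$. It is identified by $(F(t_j)-u_j)_{j\le J}$ and elicited by a sum of pinball scores.

Otherwise we adapt the construction of \citet{FZ16,FZ21}. Write
\[
G(u)=Q_0(u)+\sum_{j=1}^J\ind_{u\ge u_j}\big(a_j+(u-u_j)Q_j(u)\big),
\]
where $a_j=\nu(\{u_j\})$, $\deg Q_0\le k$, and $\deg Q_j\le k-1$ for $j\ge1$. For $t\in[0,1]^J$, let
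\[
\bar Z(t,F)=1-\int_0^1Q_0(F(y))\,dy-\sum_{j=1}^J\int_{t_j}^1(F(y)-u_j)\,Q_j(F(y))\,dy .
\]
Since $F(y)^i=\PP[Y^{(1)}\vee\dots\vee Y^{(i)}\le y]$, this is the expectation of a bounded function $Z(t,\mathbf Y)$ of $k$ copies. Put $\sigma=\bar Z(q,F)$. By \eqref{e:rho},
\[
\sigma=\rho(F)+\sum_ja_j(1-q_j)\in[0,1],
\]
so $\rho$ is a function of $T=(q_1,\dots,q_J,\sigma)$.

The vector $V_{(t,s)}(F)=\big((F(t_j)-u_j)_{j\le J},\,\bar Z(t,F)-s\big)$ vanishes exactly when $T(F)=(t,s)$. At such an $F$, its derivative is
\[
b\mapsto\Big(b(q_1),\dots,b(q_J),\,-\int_0^1G'(F(y))\,b(y)\,dy\Big),
\]
where $G'$ is the ordinary derivative off the knots. As $\nu$ is not finitely supported, $G'$ is not zero almost everywhere. The $J+1$ coordinates are therefore linearly independent, and $T$ is $k$-identifiable.

For elicitability, let $Q$ bound $|Q_1|,\dots,|Q_J|$ on $[0,1]$ and consider the score
\[
(2Q+1)\sum_j\big((t_j-Y^{(1)})^+-u_jt_j\big)+s^2-2sZ(t,\mathbf Y).
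\]
Put $e=\sum_j\int_{q_j}^{t_j}(F(y)-u_j)\,dy$, which is positive unless $t=q$. We have $|\bar Z(t,F)-\sigma|\le Qe$. The expected score at $(t,s)\in[0,1]^{J+1}$ exceeds its value at $(q,\sigma)$ by
\[
(2Q+1)e+(s-\sigma)^2-2s(\bar Z(t,F)-\sigma)\ \ge\ e+(s-\sigma)^2 .
\]
So $T$ is $k$-elicitable.

\paragraph{Lower bound: preliminaries.}
Let $\rho$ be a function of a $k$-identifiable $T:\cP\to\R^m$. Let $U(y)=y$ be the uniform law and put $V=V_{T(U)}$. Then $\rho=\rho(U)$ on $\{V=0\}$.

On any family $U+\sum_jz_jb_j$ with finitely many $b_j\in\cB$, the map $V$ is a polynomial in $z$ of degree at most $k$. The quantile function is jointly smooth in $u\in[0,1]$ and small $z$, so $\rho$ is smooth in $z$. At a law $F\in\cP$ with smooth density,
\begin{equation}\label{e:drho}
\rho'(F)b=-\int\frac{b(F^{-1}(u))}{F'(F^{-1}(u))}\,\nu(du).
\end{equation}
The polynomials in $\cB$ are dense in the $C^1$ norm, and $V'(U)$ is continuous in that norm. We may thus fix polynomials $e_1,\dots,e_m\in\cB$ such that the vectors $V'(U)e_i$ form a basis of $\R^m$.

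\paragraph{Step 1: $\Sigma_k$ is finite.}
Suppose that $M$ disjoint open intervals $I_j\subset(0,1)$ each meet $\Sigma_k$. There are $b_j\in C_c^\infty(I_j)$ with
\[
c_j:=-\langle G^{(k+1)},b_j^{k+1}\rangle\ne0 .
\]
Indeed, suppose this pairing vanished for all test functions on $I_j$. Apply it to $\chi+sb$, where $\chi=1$ on the support of $b$, and differentiate at $s=0$. This gives $\langle G^{(k+1)},b\rangle=0$ for all $b\in C_c^\infty(I_j)$, which is false.

Since the supports are disjoint, \eqref{e:rho} gives
\[
\rho\Big(U+\sum_jz_jb_j\Big)-\rho(U)=\sum_jf_j(z_j),\qquad f_j^{(k+1)}(0)=c_j .
\]
For smooth $G$, the last identity follows by differentiation under the integral. Both of its sides are integrals against $\nu$ of smooth, compactly supported functions that do not depend on $\nu$. It therefore holds for all $\nu$.

On the family $U+\sum_jz_jb_j+\sum_iz_i'e_i$, the map $V$ is a submersion at the origin. By Lemma \ref{l:tools}(ii), $\rho-\rho(U)=\sum_iA_iV_i$ there, with smooth $A_i$. Set $z'=0$ and compare the homogeneous Taylor terms of degree $k+1$. Each $V_i$ has homogeneous parts $V_{i,l}$ of degrees $l=1,\dots,k$ only. Writing $A_{i,l}$ for those of $A_i$, we get
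\[
\frac1{(k+1)!}\sum_{j=1}^Mc_jz_j^{k+1}=\sum_{i=1}^m\sum_{l=1}^kA_{i,k+1-l}(z)\,V_{i,l}(z).
\]
We conclude by the standard argument that a nonsingular form is not a short sum of products \citep[see][]{AH20}. The $2mk$ factors on the right are homogeneous of positive degree. If $M>2mk$, they have a common zero in $\mathbb C^M\setminus\{0\}$, by Lemma \ref{l:tools}(iii). The gradient of the right side vanishes there, but the gradient of the left side vanishes only at $0$. Hence $\#\Sigma_k\le2mk$.

\paragraph{Step 2: each knot uses one equation.}
Let $b\in\cB$ be a polynomial with $V'(U)b=0$. We show that
\begin{equation}\label{e:kernel}
\int b\,d\nu=0\qquad\text{and}\qquad b(u_0)=0\ \text{ for every }u_0\in\Sigma_k .
\end{equation}
The analytic implicit function theorem gives analytic functions $z_i(\theta)=O(\theta^2)$ such that
\[
F_\theta=U+\theta b+\sum_iz_i(\theta)e_i\in\cP\qquad\text{and}\qquad V(F_\theta)=0
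\]
for $|\theta|<\theta_0$. We take $\theta_0$ small enough that the matrix $E(\theta)$ with columns $V'(F_\theta)e_i$ is invertible. Since $\rho(F_\theta)$ is constant, \eqref{e:drho} gives $\int b\,d\nu=0$.

For any $w\in\cB$, the direction $w-\sum_i(E(\theta)^{-1}V'(F_\theta)w)_i\,e_i$ is annihilated by $V'(F_\theta)$. By the implicit function theorem it is tangent at $F_\theta$ to a curve in $\{V=0\}$, so it is annihilated by $\rho'(F_\theta)$ too. Thus
\begin{equation}\label{e:analytic}
\rho'(F_\theta)w=\sum_i\big(E(\theta)^{-1}V'(F_\theta)w\big)_i\;\rho'(F_\theta)e_i .
\end{equation}
The cdf $F_\theta$ is a polynomial in $y$ with coefficients analytic in $\theta$. Hence $F_\theta^{-1}(u)$ is jointly analytic near $\{0\}\times[0,1]$. After shrinking $\theta_0$, independently of $w$, formula \eqref{e:drho} shows that each $\rho'(F_\theta)e_i$ is analytic on $(-\theta_0,\theta_0)$. By \eqref{e:analytic}, so is $\theta\mapsto\rho'(F_\theta)w$, for every $w\in\cB$.

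Suppose that $b(u_0)\ne0$ at a knot $u_0$. Changing the sign of $b$, we may assume that $q(\theta)=F_\theta^{-1}(u_0)$ is strictly increasing on some $[0,\theta_1]$ with $0<\theta_1<\theta_0$. Put $I=(u_0,q(\theta_1))$. Take $\theta_1$ so small that $F_\theta(I)$ stays within the two pieces adjacent to $u_0$ for all $\theta\in[0,\theta_1]$. Let $G_-,G_+$ be the polynomials on those pieces and let $a=\nu(\{u_0\})$. For $w\in C_c^\infty(I)$ and $\theta\in[0,\theta_1]$, \eqref{e:drho} gives
\begin{multline*}
-\rho'(F_\theta)w-\int_Iw(y)\,G_+'(F_\theta(y))\,dy\\
=\int_{u_0}^{q(\theta)}w(y)\,(G_-'-G_+')(F_\theta(y))\,dy+\frac{a\,w(q(\theta))}{F_\theta'(q(\theta))}.
\end{multline*}
The left side is analytic in $\theta$. The right side is zero for small $\theta\geq0$, before $q(\theta)$ reaches the support of $w$. Both sides therefore vanish on $[0,\theta_1]$.

Now fix $\theta\in(0,\theta_1)$ and let $w$ vary. The right side is the integral of $w$ against a signed measure on $I$, which must be zero. Its atom gives $a=0$. Its density gives $G_-'=G_+'$ on an interval, hence identically. So $G_-=G_+$, contradicting $u_0\in\Sigma_k$. This proves \eqref{e:kernel}.

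By \eqref{e:kernel}, the functionals $b\mapsto b(u_0)$, $u_0\in\Sigma_k$, and $b\mapsto\int b\,d\nu$ lie in the span of the $m$ coordinates of $V'(U)$, on the polynomials in $\cB$. These polynomials separate finite signed measures on $(0,1)$. Hence $m$ is at least the dimension of the span of $\nu$ and the $\delta_{u_0}$, $u_0\in\Sigma_k$. That dimension is $\#\Sigma_k$ if $\nu$ is finitely supported, and $\#\Sigma_k+1$ otherwise. \qed

\subsection{Proof of Theorem \ref{t:tail}}\label{ss:tail}

By (ii), there is an event $B$ with $0<\PP[B]<1-\alpha$ and $g:=\rho(\ind_B)<1$. Finitely many events of probability $\PP[B]$ cover the space, so monotonicity and subadditivity give $g>0$. The variable $Y_0=(\ind_B-g)/g$ takes the values $-1$ and $a=(1-g)/g>0$, and $\rho(Y_0)=0$.

Consider the simplex of laws on
\[
\{-(k+1),\dots,-1,\,0,\,a,\dots,(k+1)a\}.
\]
As affine coordinates, use $s_j=\PP[Y>-j]$ for $j=1,\dots,k+1$, and the vector $w$ of masses at the positive points. Increasing $s_j$ alone moves mass from $-j$ to $-j+1$. Let $P_j$ be the law of $jY_0$, so that $\rho(P_j)=0$. On a small convex neighborhood $\cN_j$ of $P_j$ in the simplex:

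\smallskip
\noindent\textbf{(a)} $\rho$ does not depend on $s_{j+1},\dots,s_{k+1}$;

\noindent\textbf{(b)} moving a positive mass from $-j$ to a higher point strictly increases $\rho$.
\smallskip

For (a), the mass strictly below $-j$ is less than $\alpha$, so the quantiles above level $\alpha$ are determined by $w,s_1,\dots,s_j$.

For (b), let $Y$ have its law in $\cN_j$ and put $A=\{Y=-j\}$. At $P_j$ we have $\rho(Y-\ind_A)-\rho(Y)=g-1<0$. By continuity this difference is negative throughout $\cN_j$. Convexity then gives $\rho(Y+\epsilon\ind_A)>\rho(Y)$ for all $\epsilon>0$. Let $A'\subset A$ have positive probability and let $\delta>0$. Partition $A$ into $L$ events $A_i$ of equal probability at most $\PP[A']$. By monotonicity, law invariance and convexity,
\[
\rho(Y+\delta\ind_{A'})\ge\frac1L\sum_{i=1}^L\rho(Y+\delta\ind_{A_i})\ge\rho\Big(Y+\frac\delta L\ind_A\Big)>\rho(Y).
\]

By (b), moving mass between $-j$ and $ja$ produces both signs of $\rho$ in $\cN_j$. By continuity, there is $t_0>0$ such that every $t\in(-t_0,t_0)$ is attained in every $\cN_j$ at an interior point of the simplex.

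Suppose that no two $k$-equivalent measures on the simplex are carried by different level sets of $\rho$. Map each law to the vector of all nonconstant monomials of degree at most $k$ in $(w,s)$, and let $C_t$ be the convex hull of the image of $\{\rho=t\}$. The sets $C_t$ are pairwise disjoint, so only countably many have nonempty interior. Fix $t\in(-t_0,t_0)$ such that $C_t$ lies in an affine hyperplane. Then a nonzero polynomial $Q(w,s)$ of degree at most $k$ vanishes on $\{\rho=t\}$.

By (a), (b) and continuity, for each $j$ there are a nonempty open set $O_j$ of values of $(w,s_1,\dots,s_{j-1})$ and a function $h_j$ on $O_j$ such that
\begin{equation}\label{e:graph}
Q\big(w,s_1,\dots,s_{j-1},h_j(w,s_1,\dots,s_{j-1}),s_{j+1},\dots,s_{k+1}\big)=0
\end{equation}
for all $(s_{j+1},\dots,s_{k+1})$ in an open box. As $Q$ is a polynomial, this holds for all real values of these last variables.

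Put $Q_{k+1}=Q$, and let $Q_{j-1}$ be the leading coefficient of $Q_j$ as a polynomial in $s_j$. Each $Q_j$ is a nonzero polynomial in $(w,s_1,\dots,s_j)$. It is the coefficient in $Q$ of a monomial in $s_{j+1},\dots,s_{k+1}$, so by \eqref{e:graph} it vanishes on the graph of $h_j$. If $Q_j$ did not involve $s_j$, it would vanish on $O_j$ and be zero. Thus $\deg Q_j\ge\deg Q_{j-1}+1$ for $j=1,\dots,k+1$. This gives $\deg Q\ge k+1$, a contradiction.

So there are $k$-equivalent measures on two different level sets. An increasing affine map takes the support into $[0,1]$, and Lemma \ref{l:mix}(i) concludes. \qed

\subsection{Proof of Theorem \ref{t:es}}\label{ss:es}

Put $p=1-\alpha$.

\paragraph{Proof of (i).}
Choose $b_1,b_2\in C_c^\infty(0,1)$ such that $b_1=1$ and $b_2=0$ on $[\alpha/2,\alpha]$, with $\int_\alpha^1b_1=0$ and $\int_\alpha^1b_2=-1/2$. Let
\[
\Phi_\theta(u)=u+\theta b_1(u)+\theta^2b_2(u).
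\]
Fix $\tau\in(0,\alpha/2]$, depending only on $\alpha$, such that $1/2\le\Phi_\theta'\le3/2$ for $\theta\in[0,\tau]$. For such $\theta$ we have $\Phi_\theta(\alpha-\theta)=\alpha$, and
\[
\int_0^1(\Phi_\theta(u)-\alpha)^+du=\frac{\theta^2}2+\Big(\frac{p^2}2-\frac{\theta^2}2\Big)=\frac{p^2}2 .
\]
Let $\omega=2\pi(k+1)/\tau$ and
\[
w(u)=1+\tfrac12\cos(\omega(\alpha-u))\,\ind_{[\alpha-\tau,\alpha]}(u).
\]
This is a probability density with values in $[1/2,3/2]$. The laws $F_\theta$ of \eqref{e:linear} therefore lie in $\cP_{1/3}$, and their densities are quadratic in $\theta$. Since $\int_0^\theta(\theta-x)\cos(\omega x)\,dx=(1-\cos\omega\theta)/\omega^2$,
\[
\ES(F_\theta)=1-\frac p2-\frac{1-\cos\omega\theta}{2p\,\omega^2},\qquad\theta\in[0,\tau].
\]
Take $h=\pi/\omega$ and $N=2k+1$, so that $Nh\le\tau$. The measures \eqref{e:binom} are $k$-equivalent and lie on two level sets of ES whose values differ by $1/(p\omega^2)$. Lemma \ref{l:mix}(i) yields
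\[
R_{n,k}(\ES,\cP_{1/3})\ge\frac{\tau^2}{8\pi^2p\,(k+1)^2}.
\]

\paragraph{Proof of (ii): a polynomial with the sign of $t-\ES$.}
We use the growth of Chebyshev polynomials just outside their interval of oscillation, in the spirit of the sign representation of intersections of halfspaces by \citet{KS08}.

Let $r=\lfloor(k+2)/3\rfloor\ge k/3$, let $T_r$ be the Chebyshev polynomial of degree $r$, and set
\[
A(x)=\frac{1-T_r(1-2x)}{2r^2x},\qquad\Pi(x)=x\big(A(x)^3+r^{-6}\big).
\]
Then $\Pi$ is a polynomial of degree $3r-2\le k$. For $x=\sin^2\varphi$ we have $A(x)=\sin^2(r\varphi)/(r^2\sin^2\varphi)$, so $0\le A(x)\le\min(1,(r^2x)^{-1})$ on $[0,1]$. For $x<0$ we have $A(x)\ge1$, since $T_r$ is convex on $[1,\infty)$ and $T_r'(1)=r^2$. It follows that $\Pi(x)\le x$ for $x\le0$, that $\Pi(x)\ge r^{-6}x$ on $[0,1]$, and that
\begin{equation}\label{e:Piint}
\int_0^1\Pi(x)\,dx\le2\int_0^\infty x\min\big(1,(r^2x)^{-3}\big)\,dx=3r^{-4}.
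\end{equation}

For $t,u,y\in[0,1]$, let $\xi_t(u,y)=p(u-t)+(y-u)^+\in[-1,1]$. Writing $\Pi(x)=\sum_{j=1}^k\beta_jx^j$, define
\[
v(t,\mathbf y)=-\sum_{j=1}^k\beta_j\int_0^1\prod_{i=1}^j\xi_t(u,y^{(i)})\,du .
\]
Then $\bar v(t,F)=-\int_0^1\Pi(x(u))\,du$, where $x(u)=\int\xi_t(u,\cdot)\,dF$. The function $x$ is convex, $1$-Lipschitz and at most $1$. By Lemma \ref{l:tools}(iv), its minimum on $[0,1]$ is $-a$, where $a=p(t-\ES(F))$.

Put $\varepsilon=5/(pr^2)\le45/(pk^2)$. We claim that, for every law $F$ on $[0,1]$ and every $t\in[0,1]$,
\begin{equation}\label{e:sign}
|t-\ES(F)|\ge\varepsilon\quad\Longrightarrow\quad\operatorname{sign}(t-\ES(F))\;\bar v(t,F)\ge3r^{-8}.
\end{equation}
If $a\le-5r^{-2}$, then $x\ge5r^{-2}$ everywhere and $\bar v\le-5r^{-8}$.

If $a\ge5r^{-2}$, let $L(z)$ be the length of $\{u\in[0,1]:x(u)\le z\}$, and put $L_0=L(-a/2)$. The Lipschitz bound and $a\le1$ give $L_0\ge a/2$. As $x$ is convex, $L$ is concave and nonnegative on $[-a,\infty)$. It is therefore absolutely continuous on $[0,1]$, with derivative at most $2L_0/a$. Separating the sets $\{x\le0\}$ and $\{x>0\}$ and using \eqref{e:Piint}, we obtain
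\[
\bar v\ge\frac{aL_0}2-\int_0^1\Pi(z)\,L'(z)\,dz\ge L_0\Big(\frac a2-\frac6{ar^4}\Big)\ge\frac{aL_0}4\ge\frac{a^2}8\ge3r^{-4}.
\]
This proves \eqref{e:sign}.

\paragraph{Proof of (ii): the estimator.}
We compare candidates in pairs, as in the test-based estimators of \citet{Ba21}. Let $\kappa(z)=\operatorname{sign}(z)(|z|-2\varepsilon)^+$ and
\[
\Lambda_n(g,g')=\frac1n\sum_{i=1}^n\kappa\big(g(X_i)-g'(X_i)\big)\;v\Big(\frac{g(X_i)+g'(X_i)}2,\mathbf Y_i\Big).
\]
Note that $\Lambda_n(g,g')=-\Lambda_n(g',g)$. Choose $\hat s$ in a countable dense subset of $\cG$ such that
\begin{equation}\label{e:est}
\sup_{g'\in\cG}\Lambda_n(\hat s,g')\le\inf_{g\in\cG}\sup_{g'\in\cG}\Lambda_n(g,g')+\frac1n .
\end{equation}
For fixed $g$, put $\Lambda(g)=\E[\Lambda_n(g,s)]$. Where $|g-s|>2\varepsilon$, the midpoint $(g+s)/2$ is on the same side of $s$ as $g$, at distance more than $\varepsilon$. So \eqref{e:sign} gives
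\begin{equation}\label{e:margin}
\Lambda(g)\ge3r^{-8}\int(|g-s|-2\varepsilon)^+\,d\PP_X\ge0 .
\end{equation}
Let $\Delta=\sup_{g\in\cG}(\Lambda(g)-\Lambda_n(g,s))$. Antisymmetry and \eqref{e:margin} give $\sup_{g'}\Lambda_n(s,g')\le\Delta$. Since $s\in\cG$, \eqref{e:est} gives $\Lambda_n(\hat s,s)\le\Delta+1/n$, and hence
\[
\Lambda(\hat s)\le2\Delta+1/n .
\]
Each summand of $\Lambda_n(g,s)$ is a bounded Lipschitz function of $g(X_i)$, with both constants at most $(k+1)\sum_j|\beta_j|$. This number depends only on $k$, so Lemma \ref{l:tools}(v) bounds $\Delta$. Finally, since $|\hat s-s|\le1$,
\[
\|\hat s-s\|_{L^2(\PP_X)}\le2\varepsilon+\Big(\int(|\hat s-s|-2\varepsilon)^+d\PP_X\Big)^{1/2}\le\frac{90}{pk^2}+\Big(\frac{r^8}3\Big(2\Delta+\frac1n\Big)\Big)^{1/2},
\]
which gives \eqref{e:esbound}. \qed

\end{document}
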